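# Crowdsourcing at the Exact Threshold: An Instance-Optimal Algorithm for the Multi-Class Dawid–Skene Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen, Zhou and Jordan proved that spectrally initialized EM recovers all labels in the multi-class Dawid–Skene model. Their theorem needs nonsingular averaged confusion matrices, and enough votes from every worker to learn her confusion matrix. We remove both requirements and determine the exact error exponent. It equals the Chernoff information of the crowd minus an explicit penalty for not knowing which worker is which. Under a bound on the size of the crowd, a polynomial-time algorithm attains this exponent for unknown confusion matrices and unknown, unequal workloads. No estimator that treats workers symmetrically does better, even one designed for the given crowd. This yields a sharp threshold for exact recovery. It also reduces the number of items needed for the known-parameter exponent from quadratic to linear in the inverse information per worker, which is optimal.

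## 1 Introduction

In the model of Dawid and Skene [2], $m$ workers vote on $n$ items from $k$ classes, and each worker errs according to her own confusion matrix. Zhang, Chen, Zhou and Jordan [17] showed that a tensor method followed by one EM step recovers every label when

$$m=\widetilde\Omega\Big(\frac1{\bar D}\Big),\qquad n=\widetilde\Omega\Big(\frac{k^5}{\pi_{\min}^2w_{\min}^2\sigma^{13}\min\{\rho^2,(\rho\bar D)^2\}}\Big).\tag{1}$$

Here $\bar D$ is the average Kullback–Leibler separation per worker, and $\sigma$ is a smallest singular value of averaged moment matrices. The numbers $\pi_{\min}$, $w_{\min}$ and $\rho$ bound the voting probabilities, class proportions and confusion entries from below. The authors remark that the condition on $n$ may be improvable. It forces each worker to label at least about $\sqrt n$ items, so it excludes crowds with occasional contributors.

When workers cast few votes, their confusion matrices cannot be learned, and the known-parameter error rate is in general out of reach. We identify the rate that replaces it. For fixed $k$, $w_{\min}$ and $\rho$, we prove the following.

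- The optimal error rate is $e^{-(1+o(1))J}$, for an explicit quantity $J$, and the threshold for exact recovery is $J=\log n$. The upper and lower bounds hold for the same crowd and the same number of items.
- A polynomial-time algorithm attains this rate, with no dependence on $\sigma$ or $\pi_{\min}$. Confusion matrices may be singular, and workers may cast a single vote.
- The second condition in (1) can be replaced by $n=\widetilde\Omega(1/\bar D)$.

The first two results assume that the crowd is not too large, which is automatic when $m\le n$. We show that a restriction of this kind is necessary.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm, and Section 5 its guarantees. Section 6 treats two special regimes, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

The closest result is that of Gao, Lu and Zhou [3]. They show that the exponent for known confusion matrices is $mI$, where $I$ is the average Chernoff information. They attain it with the initializer of [17] when $n$ exceeds $I^{-2}\sigma^{-13}$, up to logarithms. For latent class models with complete binary responses, Lyu and Gu [10] prove an exponential rate for spectral clustering with likelihood refinement. They assume full rank and, in our notation, $n\gg I^{-2}\log n$. We need only $n\gg I^{-1}$, and we also find the exponent in regimes where this fails.

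For binary tasks with one accuracy parameter per worker, Gao and Zhou [4] obtain minimax rates, and Karger, Oh and Shah [9] obtain order-optimal budgets. In that model, Ok, Oh, Shin and Yi [13] prove that belief propagation with a known prior is asymptotically optimal on random regular assignments with enough votes per item. Like them, we prove a lower bound by revealing the labels of other items.

Several of our tools come from clustering. The divergence $\psi_t$ below, and the plan of refining a rough solution on held-out data, appear in Abbe and Sandon [1]. Zhang and Tan [16] give a hypergraph version. The cost of unknown parameters was determined for two Gaussian clusters by Ndaoud [11], and studied for bipartite block models in [12]. Our use of Grothendieck's inequality follows Guédon and Vershynin [6], and Giraud and Verzelen [5] gave semidefinite clustering bounds that need no rank condition. Grouping individuals with equal counts is an idea from Robbins' empirical Bayes method [15].

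## 3 Problem Setting

The labels $y_1,\dots,y_n\in[k]$ are independent, with $\mathbb P(y_j=l)=w_l\ge w_{\min}>0$ and $k\ge2$. Given $y$, the votes $z_{ij}$ are independent. Worker $i$ skips item $j$ with probability $1-\pi_i$, and then $z_{ij}=0$. If $y_j=l$, she votes $c$ with probability $p_{ilc}=\pi_i\mu_{ilc}$, and then $z_{ij}$ is the basis vector $e_c$. As in [17], every $\mu_{il}$ belongs to
$$\Delta_\rho=\Big\{\mu\in\mathbb R^k:\ \sum_c\mu_c=1,\ \min_c\mu_c\ge\rho\Big\},\qquad\rho>0.$$

The expected number of votes per item is $r=\sum_i\pi_i$. We write $\operatorname{err}(\hat y)$ for the fraction of wrong labels, minimized over renamings of the classes. The norm $\|\cdot\|$ is Euclidean, and $|h|$ is the sum of the entries of a table $h$.

An estimator is *anonymous* if it is a possibly randomized function of the multiset of rows $(z_{i1},\dots,z_{in})$. It may depend on the true parameters in any way.

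## 4 Our Algorithm

The inputs are the votes, $k$, $w_{\min}$, $\rho$, an accuracy $\epsilon\in(0,1)$ and an integer $L\ge8/w_{\min}$. Put $T=\lceil3\log L\rceil+2$ and $\theta=\epsilon/(8T)$. Each worker independently joins exactly one of the groups $G_0,\dots,G_T$. She joins $G_0$ with probability $1-\epsilon/8$, and each other group with probability $\theta$.

### 4.1 Stage 1: Clustering the Items

Let $d_i$ be the number of votes of worker $i$, and let $Z_i\in\mathbb R^{n\times k}$ have rows $z_{ij}^\top$. For each $s\in[T]$, put the items in a fresh random order and run these steps.

1. Let $m_1$ and $m_2$ count the workers of $G_s$ with $d_i=1$ and $d_i\ge2$. Form
$$Y_0=\frac1{\sqrt{m_1}}\sum_{i\in G_s,\,d_i=1}Z_i,\qquad K=Y_0Y_0^\top+\sum_{i\in G_s,\,d_i\ge2}\frac{Z_iZ_i^\top}{d_i}-\frac{m_2}n\mathrm{Id}.$$
Here and below, $0/0=0$.
2. Find $\hat X$ maximizing $\langle K,X\rangle$ subject to $0\preceq X\preceq\mathrm{Id}$ and $X_{jj}\le2/(nw_{\min})$ for all $j$.
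3. Let $\hat F$ be the square root of the positive part of $\hat XK\hat X$. Cluster its rows with a constant-factor $k$-means algorithm [8], and call the result $y^s$.

Rename each $y^s$ to agree best with $y^1$. Let $\tilde y_j$ be a most frequent value among $y_j^1,\dots,y_j^T$.

### 4.2 Stage 2: An EM Step with Shared Confusion Matrices

For a count vector $x$, let $\operatorname{freq}(x)$ be the Euclidean projection of $x/\|x\|_1$ onto $\Delta_\rho$, or the uniform vector if $x=0$.

Split the items into $L^2$ fixed folds whose sizes differ by at most one. For each fold $B$, let $V$ be the next fold in cyclic order and $P$ the set of remaining items.

- **Cells.** The *record* of $i\in G_0$ is the table $H_i(a,c)=\#\{j\in P:\tilde y_j=a,\ z_{ij}=e_c\}$. A worker with $|H_i|>L/4$ forms a *solo* cell. The others form *shared* cells, one for each record that occurs. Write $g(i)$ for the cell of $i$.
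- **M-step.** For a solo cell $g=\{i\}$, set $\nu_{ga}=\operatorname{freq}(H_i(a,\cdot))$. For a shared cell, obtain $\nu_{ga}$ by applying $\operatorname{freq}$ to its total vote counts on $\{j\in V:\tilde y_j=a\}$.
- **E-step.** For $j\in B$, set $\hat y_j=\arg\max_a\sum_{i\in G_0}\sum_c\mathbf 1\{z_{ij}=e_c\}\log\nu_{g(i)ac}$.

Finally, name each cluster after its most frequent vote, if this gives distinct names. Let $\hat\mu_{il}$ be the empirical distribution of worker $i$'s votes on cluster $l$, or the uniform vector if there are none.

The algorithm is anonymous and runs in polynomial time. The analysis tolerates an additive error of $1$ in the semidefinite objective, and an error of $1$ in $\hat F$ in Frobenius norm.

## 5 Convergence Analysis

For nonnegative vectors $a,b$ and $t\in[0,1]$, let
$$\psi_t(a,b)=\sum_c\big((1-t)a_c+tb_c-a_c^{1-t}b_c^t\big).$$
Given classes $l\ne l'$, which we suppress from the notation, put
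$$v_i=\mu_{il}-\mu_{il'},\qquad\psi_i(t)=\psi_t(p_{il},p_{il'}),\qquad\chi_i(t)=-\log(1-\psi_i(t)).$$
The known-parameter exponent of [3] is $mI=\min_{l\ne l'}\max_t\sum_i\chi_i(t)$.

Let $q_i$ be the law of a $k\times k$ table whose entries are independent Poisson variables with means $nw_lp_{ilc}$. It describes an idealized record of worker $i$. For a set $G$ of workers, define
$$A_l^G(h)=\sum_{i\in G}q_i(h)\,p_{il},\qquad\Psi_t(A)=\sum_h\psi_t\big(A_l(h),A_{l'}(h)\big).$$
Thus $A^G_l(h)$ gives the rates at which workers with record $h$ vote on an item of class $l$. Our exponent is $J=\min_{l\ne l'}J_{ll'}$, where

$$J_{ll'}=\max_{t\in[0,1]}\Phi(t),\qquad\Phi(t)=\sum_i\chi_i(t)-\Big[\sum_i\psi_i(t)-\Psi_t(A^{[m]})\Big].\tag{2}$$

The bracket is nonnegative by convexity. It is the information lost because workers with equal records cannot be told apart.

We measure the size of the crowd by
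$$M_x=\sum_i\min\{1,n\pi_i/x\}\le\min\{m,\ nr/x\}.$$
For $\delta\in(0,1/2)$, our assumption is

$$J\ge C_0\log L\,\log\frac L\delta,\qquad n\ge C_0\max\Big\{L^{k^2+2}\log\frac1\delta,\ \frac{M_L}J,\ \frac{M_1\log L}{J^2}\Big\}.\tag{3}$$

If $m\le n$, the last two requirements on $n$ follow from the one on $J$.

Stage 1 sees the following separation between classes, where $b_i=(1-\pi_i)^{n-1}$ and $\Gamma_{ll}=0$:
$$\Gamma_{ll'}=\sum_i\pi_i\min\{1,n\pi_i\}\|v_i\|^2+\frac{\|\sum_i\pi_ib_iv_i\|^2}{\sum_i\pi_ib_i}.$$
The first theorem says that Stage 1 makes few mistakes, and especially few between distant classes. The second property is what lets us avoid a condition number.

**Theorem 1.** *For every $\eta>0$ there is $C_0=C_0(k,w_{\min},\rho,\epsilon,\eta)$ such that (3) implies the following with probability at least $1-\delta$. After a renaming of the clusters,*
$$\frac1n\#\{j:\tilde y_j\ne y_j\}\le L^{-3}\qquad\text{and}\qquad\frac1n\sum_j\Gamma_{\tilde y_jy_j}\le\eta J.$$

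The next theorem is the main result. To name the classes correctly, we use the average margin $\kappa=\min_{l\ne c}r^{-1}\sum_i\pi_i(\mu_{ill}-\mu_{ilc})$.

**Theorem 2.** *There is $C_0=C_0(k,w_{\min},\rho,\epsilon)$ such that (3) implies the following with probability at least $1-\delta$.*

*(a) We have $\operatorname{err}(\hat y)\le e^{-(1-\epsilon)J}$. In particular, $\operatorname{err}(\hat y)=0$ if $(1-\epsilon)J>\log n$.*

*(b) If $(1-\epsilon)J>\log n$, $\kappa>0$ and $nr\kappa^2\ge C_0\log(1/\delta)$, then $\hat y=y$ and*
$$\|\hat\mu_{il}-\mu_{il}\|^2\le\frac{16\log(6mk/\delta)}{\pi_iw_ln}\qquad\text{for all }i,l.$$

The rate in (b) is optimal up to the logarithm [17, Theorem 3(b)]. The exponent in (a) is optimal for each individual crowd, as the next theorem shows. In asymptotic statements, $k$, $w_{\min}$, $\rho$ and $\epsilon$ are fixed, and the crowd may vary with $n$.

**Theorem 3.** *(a) Suppose that $\Lambda\to\infty$, that $J\le\Lambda\le(1-\epsilon)\log n$, and that $M_L=o(n\Lambda)$ for some integer $L\le e^{\sqrt{\log n}}$. Then every anonymous estimator satisfies*
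$$\mathbb P\big(\operatorname{err}(\hat y)\ge e^{-(1+\epsilon)\Lambda}\big)\to1.$$

*(b) Let $k=4$, $m/(n\log n)\to\infty$ and $m\le n^{1.1}$. There is a family of crowds with uniform $w$, $\pi_i=1$, $\rho=1/16$ and $(2-o(1))\log n\le J=O(\log n)$ that has two properties. For each member, some anonymous estimator has $\mathbb P(\operatorname{err}=0)\to1$. For each estimator, some member has $\mathbb P(\operatorname{err}=0)\to0$.*

Shuffling the rows makes any estimator anonymous. So (a) also holds for an arbitrary estimator, under some ordering of the workers. Part (b) shows that the term $M_L/J$ in (3) cannot be relaxed by a diverging factor. Beyond it, there need not be a single estimator that is optimal for all crowds.

**Corollary 1 (sharp threshold).** *Suppose that the crowd consists of $o(n\log n)$ arbitrary workers, and any number of others who together cast $o(\log^2n/\log\log n)$ votes per item in expectation.*

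*If $\liminf J/\log n>1$, the algorithm with $L=\lceil\log^2n\rceil$ and small enough $\epsilon$ has $\mathbb P(\operatorname{err}=0)\to1$. If $\limsup J/\log n<1$, every anonymous estimator has $\mathbb P(\operatorname{err}=0)\to0$.*

## 6 Two Special Regimes

We first ask when the penalty in (2) is negligible.

**Corollary 2.** *There is $C_1=C_1(k,w_{\min},\rho,\epsilon)$ with the following property. Suppose that*
$$mI\ge C_1\log(1/\delta)\qquad\text{and}\qquad n\ge C_1\max\{\log(1/\delta),\ 1/I\}.$$
*Then the algorithm with accuracy $\epsilon/2$ and $L=\lceil8/w_{\min}\rceil$ satisfies the conclusions of Theorem 2 with $mI$ in place of $J$.*

The quantity in (1) is $\bar D=\min_{l\ne l'}m^{-1}\sum_i\pi_i\mathrm{KL}(\mu_{il}\|\mu_{il'})$, and $I\ge\rho\bar D/8$. The sample size in [17] also grows as the inverse square of their groupwise margin, which implies our condition on $\kappa$. So for fixed $k,w_{\min},\rho$, and up to constants, Corollary 2 contains their combined guarantee.

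In the second regime, each worker casts a bounded number of votes on average.

**Corollary 3.** *Fix $w$. Let $\pi_i=\pi$, $n\pi\to\lambda\in[0,\infty)$ and $r/\log n\to a\in(0,\infty)$. Suppose that the empirical distribution of the confusion matrices converges weakly to a law $\mathcal G$. Draw $\mu\sim\mathcal G$, then independent $H(l,c)\sim\mathrm{Poisson}(\lambda w_l\mu_{lc})$, and put*
$$I_\lambda=\min_{l\ne l'}\max_t\mathbb E\,\psi_t\big(\mathbb E[\mu_l\mid H],\ \mathbb E[\mu_{l'}\mid H]\big).$$
*If $aI_\lambda>1$, the algorithm of Corollary 1 has $\mathbb P(\operatorname{err}=0)\to1$. If $aI_\lambda<1$, every anonymous estimator has $\mathbb P(\operatorname{err}=0)\to0$.*

For example, take two equally likely classes. Let half of the workers guess uniformly, and let the rest be right with probability $0.9$. With known parameters the threshold is $a=5$. At $\lambda=0$ it is $1/(1-2\sqrt{0.21})\approx12$.

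For every finite $\lambda$, the threshold in this example exceeds $5$. Indeed, both types of worker can produce the same records, so Jensen's inequality is strict. Since $nI\to\lambda/5$, no fixed bound $n\ge C/I$ gives the known-parameter threshold exactly. The requirement $nI\to\infty$ is therefore sharp.

## 7 Conclusions

The quantity $J$ is the exact error exponent of the multi-class Dawid–Skene model over a range that includes both one-time workers and workers who label everything. It can be attained in polynomial time without learning individual workers.

We have not tracked the dependence on $k$, $w_{\min}$ and $\rho$, so we claim no improvement over (1) when these vary with $n$. The algorithm takes them as inputs. We also leave open whether the last term of (3) is needed for efficient algorithms.

## Appendix A. Proof of Theorem 1

Throughout the appendices, the constants $C,c>0$ depend only on $k,w_{\min},\rho,\epsilon$. We take $\eta$ small in terms of them, and then $C_0$ large. Appendix E collects the elementary facts (E1)–(E3) and Lemmas 6–9.

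Call a worker *frequent* if $n\pi_i>L$, and *occasional* otherwise. Denote these sets by $\mathcal F$ and $\mathcal O$. For $L\le n$,

$$|\mathcal F|\le M_L,\qquad r\le M_L,\qquad\sum_{\mathcal O}\pi_i\le\frac{LM_L}n,\qquad\sum_{\mathcal O}\pi_i^2\le\frac{L^2M_L}{n^2}.\tag{4}$$

Put $\xi=\eta\theta J$. Condition (3) gives

$$\xi\ge c\eta C_0\log(L/\delta)\ge1,\qquad M_L\le\eta nJ,\qquad\theta M_1\le n\xi^2.\tag{5}$$

Fix a run $s$. Define $\|N\|_{\infty\to1}=\max_{u,u'\in\{\pm1\}^n}u^\top Nu'$ and
$$\hat\Gamma_{ll'}=\sum_{i\in G_s}\frac{(d_i-1)_+}{n-1}\|v_i\|^2+\frac1{nm_1}\Big\|\sum_{i\in G_s,\,d_i=1}v_i\Big\|^2.$$

**Lemma 1.** *For $l\ne l'$, we have $\Gamma_{ll'}\ge cJ$. With probability at least $1-Ce^{-c\theta J}$, all pairs satisfy $\hat\Gamma_{ll'}\ge c\theta\Gamma_{ll'}$.*

**Lemma 2.** *With probability at least $1-e^{-\xi}-Ce^{-n}$, we can write $K=FF^\top+N$ and find a matrix $\bar F$ with rows $f_{y_j}$ such that*
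$$n\|f_l-f_{l'}\|^2=\hat\Gamma_{ll'},\qquad\|F-\bar F\|_F^2\le C\xi,\qquad\|N\|_{\infty\to1}\le Cn\xi.$$

**Lemma 3.** *Suppose that the conclusions of Lemmas 1 and 2 hold, and that every class has at least $nw_{\min}/2$ items. Then, after a renaming, $n^{-1}\sum_j\hat\Gamma_{y_j^sy_j}\le C\xi$.*

The condition on class sizes fails with probability at most $ke^{-cn}$. Outside this event and one of probability $CT(e^{-c\xi}+e^{-n})$, every run therefore satisfies
$$\frac1n\sum_j\Gamma_{y_j^sy_j}\le C\eta J\qquad\text{and}\qquad\operatorname{err}(y^s)\le\eta_1:=C\eta.$$
For $\eta_1<w_{\min}/8$, matching each run to $y^1$ aligns all runs with a common naming of the true classes.

The value $\tilde y_j$ occurs in at least $T/k$ runs, so $\Gamma_{\tilde y_jy_j}\le(k/T)\sum_s\Gamma_{y_j^sy_j}$. This proves the second claim, after rescaling $\eta$.

For the first claim, condition on $y$ and the groups. Let $W_s$ be the set of items misclassified by run $s$ if its error is at most $\eta_1$, and the empty set otherwise. These sets are independent. Because of the random orderings, their laws are invariant under permutations within classes. Hence
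$$\mathbb P(U\subseteq W_s)\le(2\eta_1/w_{\min})^{|U|}\qquad\text{for every set }U\text{ of items}.$$

When all runs succeed, an item with $\tilde y_j\ne y_j$ lies in at least $T/2$ of the $W_s$. Let $u=\lceil n/L^3\rceil$. The probability that $u$ items each lie in that many sets is at most
$$\binom nu2^{Tu}\Big(\frac{2\eta_1}{w_{\min}}\Big)^{Tu/2}\le(eL^3e^{-T})^u\le e^{-u}.$$
By (3) and (5), the failure probabilities sum to at most $\delta$. ∎

### A.1 Proof of Lemma 1

The function $\varphi(a,x)=\|x\|^2/a$ is subadditive, and it is Lipschitz on the cone $\|x\|\le2a$. Separate the zero table from the others in (2). Then (E1) gives
$$\Phi(t)\le\sum_i\frac{\psi_i^2}\rho+\sum_i(1-e^{-n\pi_i})\psi_i+C\varphi\Big(\sum_i\pi_ie^{-n\pi_i}(1,v_i)\Big).$$
The first two sums are at most $C\Gamma_{ll'}$.

In the last term, replace $e^{-n\pi_i}$ by $b_i'=e^{-(n-1)\pi_i}$. This changes it by at most $C\sum_i\pi_i^2b_i'\le Cr/n\le C\eta J$. Since $0\le b_i'-b_i\le\min\{1,n\pi_i\}$, subadditivity gives $\varphi(\sum_i\pi_ib_i'(1,v_i))\le\Gamma_{ll'}$. Thus $J\le C\Gamma_{ll'}+C\eta J$, which proves the first claim.

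Write $\Gamma=\Gamma_{ll'}$, and suppose first that its first term is at least $\Gamma/2$. We have
$$\mathbb E(d_i-1)_+=\pi_i\sum_{j=0}^{n-1}\big(1-(1-\pi_i)^j\big)\ge cn\pi_i\min\{1,n\pi_i\}.$$
So the first term of $\hat\Gamma_{ll'}$ is a sum of independent variables in $[0,2]$ with mean at least $c\theta\Gamma$. The claim follows from (E2).

Otherwise, put $\bar m=\mathbb Em_1$ and $\bar v=\mathbb E\sum_{i\in G_s,d_i=1}v_i$. Since $\mathbb P(i\in G_s,d_i=1)=\theta n\pi_ib_i$, we have
$$4\bar m\ge\|\bar v\|^2/\bar m\ge\theta n\Gamma/2.$$
Apply Bernstein's inequality in the direction of $\bar v$, and (E2) to $m_1$. Except with probability $Ce^{-c\theta n\Gamma}$, the sum of the $v_i$ has norm at least $\|\bar v\|/2$ and $m_1\le3\bar m$. The second term of $\hat\Gamma_{ll'}$ is then at least $\theta\Gamma/24$. ∎

### A.2 Proof of Lemma 2

By (E2), (4) and (5), with probability at least $1-2e^{-n}$,
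$$m_2\le3n\xi^2,\qquad\sum_{i\in G_s}d_i/n\le3n\xi.$$
Condition on $y$, $G_s$ and the $d_i$. The workers remain independent, and worker $i$ votes on a uniformly random set of $d_i$ items.

For $i\in G_s$ with $d_i\ge2$, define
$$Y_i=\frac{Z_i}{\sqrt{d_i}},\qquad E_i=Y_i-\mathbb EY_i,\qquad\beta_i^2=\frac{n(d_i-1)}{(n-1)d_i}\in[\tfrac12,1],\qquad S_i=\beta_i\mathbb EY_i.$$
Row $j$ of $S_i$ is $\sqrt{(d_i-1)/(n(n-1))}\,\mu_{iy_j}^\top$. Comparing entries shows that
$$\mathbb E[Y_iY_i^\top]=\mathrm{Id}/n+S_iS_i^\top-\operatorname{diag}(S_iS_i^\top).$$

Place the blocks $S_i$ side by side to form $S$, and the blocks $E_i/\beta_i$ to form $E'$. Let $\Pi$ be the projection onto the row space of $S$, which has dimension at most $k$. Since $S\Pi=S$, expanding the products gives $K=FF^\top+N$, where
$$F=[Y_0,\ S+E'\Pi],\qquad N=\sum_i\big(E_iE_i^\top-\mathbb E[E_iE_i^\top]\big)-\operatorname{diag}(SS^\top)-E'\Pi E'^\top.$$
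The matrix $\bar F=[\mathbb EY_0,\ S]$ has the required row distances.

The difference $F-\bar F$ is a sum of independent centered matrices, one per worker. A worker with $d_i=1$ contributes Frobenius norm at most $2/\sqrt{m_1}$. A worker with $d_i\ge2$ contributes at most $2\sqrt2\|\Pi_i\|_F$, where $\Pi_i$ is her block of rows of $\Pi$. The squares of these bounds sum to at most $4+8k$. Hence $\mathbb E\|F-\bar F\|_F\le C$, and McDiarmid's inequality gives $\|F-\bar F\|_F^2\le C\xi$ with probability at least $1-e^{-\xi}$.

The last two terms of $N$ have $\infty\to1$ norm at most $\sum_{G_s}d_i/n$ and $n\|F-\bar F\|_F^2$, respectively. Both are at most $Cn\xi$.

For the first term, fix sign vectors $u,u'$. Each coordinate of $E_i^\top u$ is sub-Gaussian with an absolute constant. To see this, apply Hoeffding's lemma to the votes given the set of voted items, and its version without replacement [7, Theorem 4] to that set. So the variables $\langle E_i^\top u,E_i^\top u'\rangle$ are independent, with subexponential norm at most $C$. Bernstein's inequality bounds their centered sum by $C(\sqrt{m_2n}+n)\le Cn\xi$, except with probability $2e^{-3n}$. A union bound over the $4^n$ pairs finishes the proof. ∎

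### A.3 Proof of Lemma 3

Grothendieck's inequality states that $|\sum_{j,j'}N_{jj'}\langle a_j,a'_{j'}\rangle|\le2\|N\|_{\infty\to1}$ for vectors of norm at most one. For feasible $X$, the columns of $X^{1/2}$ and of $X$ have squared norm at most $2/(nw_{\min})$. Therefore
$$|\langle N,X\rangle|\le C\xi,\qquad\|XNX\|_*=\max_{O\text{ orthogonal}}\langle N,XOX\rangle\le C\xi,$$
where $\|\cdot\|_*$ is the nuclear norm.

The projection $X^*$ onto the span of the class indicators is feasible, and $X^*\bar F=\bar F$. By the optimality of $\hat X$,
$$\|(\mathrm{Id}-\hat X)F\|_F^2\le\langle FF^\top,\mathrm{Id}-\hat X\rangle\le\langle FF^\top,\mathrm{Id}-X^*\rangle+C\xi\le\|F-\bar F\|_F^2+C\xi.$$
Hence $\|\hat XF-\bar F\|_F^2\le C\xi$.

Let $R=\hat XFF^\top\hat X\succeq0$. Then $\|\hat XK\hat X-R\|_*\le C\xi$, so the negative part of $\hat XK\hat X$ has trace at most $C\xi$. It follows that $\|\hat F^2-R\|_*\le C\xi$. The Powers–Størmer inequality [14] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$. Thus $\|\hat F-R^{1/2}\|_F^2\le C\xi$.

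The rows of $R^{1/2}$ and of $\hat XF$ have the same Gram matrix. After padding with zeros, they differ by an orthogonal map. So there are points $x_l$ with
$$n\|x_l-x_{l'}\|^2=\hat\Gamma_{ll'},\qquad\sum_j\|\hat F_{j\cdot}-x_{y_j}\|^2\le C\xi.$$

The $k$-means solution therefore has cost at most $C\xi$, and its centers satisfy $\sum_j\|\hat x_{y_j^s}-x_{y_j}\|^2\le C\xi$. Each $x_l$ then has a center within squared distance $C\xi/n$. These $k$ centers are distinct, because $\hat\Gamma_{ll'}\ge c\xi/\eta$. Naming them accordingly gives $\sum_j\|x_{y_j^s}-x_{y_j}\|^2\le C\xi$. ∎

## Appendix B. Proof of Theorem 2

Let $\Omega$ be the event on which the following hold:

- the conclusions of Theorem 1;
- every class count is within $n/L^2$ of its mean;
- every class makes up a fraction at least $w_{\min}/2$ of every fold.

By Theorem 1 and Hoeffding's inequality, $\mathbb P(\Omega^c)\le\delta/6$ for large $C_0$. Name the clusters as in Theorem 1. Each fold has size between $n/(2L^2)$ and $2n/L^2$. So on $\Omega$, at most a fraction $2/L\le w_{\min}/4$ of any fold is misclassified, and each cluster fills at least a fraction $w_{\min}/4$ of it.

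Given $y$ and the groups, the votes of $G_0$ are independent of Stage 1. Fix a fold $B$. For a cell $g$, define
$$\pi_g=\sum_{i\in g}\pi_i,\qquad p_{gl}=\sum_{i\in g}p_{il}=\pi_g\mu_{gl},\qquad v_g=\mu_{gl}-\mu_{gl'},\qquad\gamma_g^2=\sum_a\|\nu_{ga}-\mu_{ga}\|^2.$$
The information retained by the cells is
$$\hat\Phi(t)=\sum_{i\text{ solo}}\chi_i(t)+\sum_{g\text{ shared}}\psi_t(p_{gl},p_{gl'}).$$

Each of the next two lemmas holds on $\Omega$, outside an event of probability $C(e^{-c\eta J}+e^{-cn/L^2})$.

**Lemma 4.** *For all $l\ne l'$, we have $\max_t\hat\Phi(t)\ge(1-\epsilon/3)J$. Moreover, $\sum_{g\text{ shared}}\pi_g\le C\eta LJ$.*

**Lemma 5.** *We have $\sum_g\pi_g\gamma_g^2\le C\eta J$.*

**Proof of part (a).** Condition on everything except the votes of $G_0$ on $B$. Take $j\in B$ with $y_j=l$, and a class $l'\ne l$. Let $t$ attain $\hat J=\max_t\hat\Phi(t)$. Chernoff's method gives
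$$\log\mathbb P(\hat y_j=l')\le\sum_{i\in G_0}\log\Big(1-\pi_i+\pi_i\sum_c\mu_{ilc}\Big(\frac{\nu_{g(i)l'c}}{\nu_{g(i)lc}}\Big)^t\Big).$$

In a shared cell, use $\log x\le x-1$ and sum over its members. In a solo cell, use that $\log$ is Lipschitz on $[\rho,\infty)$. Lemma 6 then bounds the right side by
$$-\hat J+C\sum_g\pi_g\gamma_g(\gamma_g+\|v_g\|).$$
By (E1), $\sum_g\pi_g\|v_g\|^2\le8\hat\Phi(1/2)\le8\hat J$. Cauchy–Schwarz and Lemmas 4 and 5 now give
$$\log\mathbb P(\hat y_j=l')\le-(1-C\sqrt\eta)\hat J\le-(1-\epsilon/2)J.$$

By Markov's inequality, the error rate on $B$ exceeds $e^{-(1-\epsilon)J}$ with probability at most $ke^{-\epsilon J/2}$. A union bound over the $L^2$ folds, with (3), proves (a) with failure probability at most $\delta/3$.

**Proof of part (b).** Consider the $n_l\ge nw_{\min}/2$ items of class $l$. On these items, the number of votes for $l$ minus the number for $c\ne l$ has mean at least $n_lr\kappa$ and variance at most $n_lr$. By Bernstein's inequality, all these differences are positive except with probability $\delta/3$. Together with (a), this gives $\hat y=y$.

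It remains to bound the empirical frequencies under the true labels. Put $x=\log(6mk/\delta)$. The bound is trivial if $n\pi_iw_l\le8x$. Otherwise, by (E2), worker $i$ casts $N\ge n\pi_iw_l/2$ votes on class $l$, except with probability $e^{-x}$. Given $N$, McDiarmid's inequality bounds the Euclidean error by $(1+\sqrt x)/\sqrt N$, except with probability $e^{-x}$. The square of this bound is at most $8x/(n\pi_iw_l)$. The union bound over $i,l$ costs $\delta/3$. ∎

### B.1 Proof of Lemma 4

Let $\mathcal F'$ be the set of frequent workers in shared cells. Since $|P|\ge n/2$, (E2) gives $\mathbb P(i\in\mathcal F')\le e^{-n\pi_i/16}$. Thus $\mathbb E\sum_{\mathcal F'}\pi_i\le16|\mathcal F|/n$. By (E2), $\sum_{\mathcal F'}\pi_i\le C\eta J$ except with probability $e^{-\eta J}$. With (4), this proves the second claim.

Let $t$ maximize $\Phi$, and put $\hat A_l(h)=\sum_{i\in\mathcal O\cap G_0}\mathbf 1\{H_i=h\}p_{il}$. Moving the workers of $\mathcal F'$ to solo cells changes $\hat\Phi$ by at most $C\eta J$. Merging the occasional solo workers according to their records cannot increase it. Hence
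$$\hat\Phi(t)\ge\sum_{\mathcal F\cap G_0}\chi_i(t)+\Psi_t(\hat A)-C\eta J.$$

We bound the two terms outside an event of probability $Ce^{-\eta J}$. First, (E2) gives
$$\sum_{\mathcal F\setminus G_0}\chi_i(t)\le\frac\epsilon4\sum_{\mathcal F}\chi_i(t)+C\eta J.$$
Next, apply Lemma 8 with $x=\eta J$. Part (b) applies to the draw of $G_0$. Part (a) applies conditionally on $y$, the groups and Stage 1, and its hypothesis holds on $\Omega$. Together they give
$$\Psi_t(\hat A)\ge(1-\epsilon/8)\Psi_t(A^{\mathcal O})-C\eta J.$$
Lemma 9(a) now yields $\hat\Phi(t)\ge(1-\epsilon/4)J_{ll'}-C\eta J\ge(1-\epsilon/3)J$. ∎

### B.2 Proof of Lemma 5

Condition on $y$, the groups and Stage 1. Let $\tilde\mu_{ga}$ be the average of $\mu_{gy_j}$ over the items of cluster $a$, taken in $P$ for a solo cell and in $V$ for a shared cell. We bound the bias $\tilde\mu_{ga}-\mu_{ga}$ and the fluctuation $\nu_{ga}-\tilde\mu_{ga}$ separately.

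*Shared cells.* The bias has norm at most $C/L$, so it contributes at most $C\eta J$ by Lemma 4.

There are at most $L^{k^2}\le2|V|$ shared cells. Given the records, the variables $|V|\pi_g\|\nu_{ga}-\tilde\mu_{ga}\|^2$ are independent, and Lemma 7 bounds their exponential moments. Their sum is thus at most $C|V|$, except with probability $e^{-|V|}$. So the fluctuations contribute at most $C$.

*Solo cells.* A worker is solo with probability at most $\min\{1,n\pi_i\}$. By (E2) and Lemma 1, except with probability $Ce^{-cJ}$,
$$\sum_{i\text{ solo}}\pi_i\|\mu_{ia}-\mu_{il}\|^2\le4\Gamma_{al}\qquad\text{for all }a,l.$$
By Jensen's inequality, the bias then contributes at most $(C/n)\sum_j\Gamma_{\tilde y_jy_j}\le C\eta J$.

For every $i\in G_0$, solo or not, let $U_i=n\pi_i\sum_a\|\operatorname{freq}(H_i(a,\cdot))-\tilde\mu_{ia}\|^2$, with averages taken in $P$. Lemma 7 gives $\mathbb Ee^{2cU_i}\le C$. The second factorial moment of $|H_i|$ gives $\mathbb P(i\text{ solo})\le C(n\pi_i/L)^2$. By Cauchy–Schwarz,
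$$\mathbb E\exp\big(cU_i\mathbf 1\{i\text{ solo}\}\big)\le1+C\min\{1,n\pi_i/L\}.$$
The workers are independent, so $\sum_{i\text{ solo}}U_i\le C(M_L+n)$ except with probability $e^{-n}$. These fluctuations contribute at most $C(M_L/n+1)\le C\eta J$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Proof of Part (a)

Since $M_L$ is nonincreasing in $L$, we may take $L=\lfloor e^{\sqrt{\log n}}\rfloor$. By (4), $\sum_{\mathcal O}\pi_i^2\le n^{-1+o(1)}$.

Fix an integer $D$, and put $u=\lceil e^{(1+\epsilon/2)\Lambda}\rceil\le2n^{1-\epsilon/2}$. We show that, uniformly over blocks $S$ of $Du$ items,

$$\mathbb P(\hat y\text{ is correct on }S\text{ under some renaming})\le k!\,2^{-D}+o(1).\tag{6}$$

To deduce the theorem, apply Markov's inequality to $\lfloor n/(Du)\rfloor$ disjoint blocks. With probability at least $1-2k!\,2^{-D}-o(1)$, half of them contain an error under every renaming. Then $\operatorname{err}(\hat y)\ge1/(4Du)\ge e^{-(1+\epsilon)\Lambda}$ for large $n$, and $D$ is arbitrary.

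We prove (6) by planting $D$ ambiguous items in $S$ without noticeably changing the law of the data.

*Conditioning.* Condition on the labels outside $S$, and on the records $H_i$ computed there from the true labels. Put frequent workers in solo cells, and group occasional workers into shared cells by their records. Define $p_{gl}$, $\mu_{gl}$ and $\hat\Phi$ as in Appendix B, for a pair $l,l'$ attaining $J$.

Choose $x\to\infty$ with $M_L/n\le x=o(\Lambda)$. The hypothesis of Lemma 8(a) holds with probability $1-o(1)$, because $Du+n^{2/3}=o(n/L^2)$. Lemmas 8(a) and 9(b) then give $\max\hat\Phi\le(1+o(1))\Lambda$ with probability $1-o(1)$. Assume this from now on. The function $\hat\Phi$ is smooth and nonnegative, and vanishes at $0$ and $1$. So it has a maximizer $t\in(0,1)$, where $\hat\Phi'(t)=0$.

*Tilted votes.* Let $P_l$ be the law of the votes on an item of class $l$, and put $\ell_{gc}=\log(\mu_{gl'c}/\mu_{glc})$. Define two product laws $R_l$ and $R_{l'}$ as follows.

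- Under both, the law of a frequent worker is proportional to $P_{il}^{1-t}P_{il'}^t$, where $P_{il}$ is her marginal under $P_l$.
- An occasional worker in cell $g$ votes $c$ with probability $p_{ilc}e^{t\ell_{gc}}$ under $R_l$, and $p_{il'c}e^{(t-1)\ell_{gc}}$ under $R_{l'}$. Otherwise she skips the item.

An occasional worker votes with probability $\pi_i'\le\pi_i/\rho<1$, so these laws are well defined. Under both, the number of votes $c$ from a shared cell $g$ has mean $p_{glc}^{1-t}p_{gl'c}^t$.

Let $X=\sum_{i,c}\mathbf 1\{z_i=e_c\}\ell_{g(i)c}$. Under either law,
$$\mathbb EX=-\hat\Phi'(t)=0,\qquad\operatorname{Var}X\le C\sum_g\pi_g\|v_g\|^2\le C\hat\Phi(1/2)\le C\Lambda.$$
A skip by an occasional worker has log-likelihood ratio $\pi_i-\pi_i'+O(\pi_i^2)$. Also $\sum_{i\in g}(\pi_i-\pi_i')=\psi_t(p_{gl},p_{gl'})$. Therefore
$$\log\frac{dR_l}{dP_l}=\hat\Phi(t)+tX+\mathrm{rem},\qquad\log\frac{dR_{l'}}{dP_{l'}}=\hat\Phi(t)+(t-1)X+\mathrm{rem}'.$$
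Under its tilted law, each remainder has expected absolute value at most $C\sum_{\mathcal O}\pi_i^2=o(1)$.

*Planting.* Let $Q$ be the true law of an item's label and votes. Let $R$ choose the label uniformly from $\{l,l'\}$ and draw the votes from the corresponding tilted law. Put $f=dR/dQ$ and $\tau=e^{(1+\epsilon/4)\Lambda}$. Chebyshev's inequality gives $R(f>\tau)=o(1)$.

Divide $S$ into $D$ parts of size $u$. In each part, draw one uniformly chosen item from $R$ in place of $Q$. Relative to the true law, the density of a part is the average of $f$ over its items. Truncating at $\tau$ bounds its $L^1$ distance from $1$ by
$$\sqrt{\tau/u}+2R(f>\tau)=o(1).$$
So it suffices to prove (6) in the planted model. We condition on the planted positions.

*The planted labels are hidden.* Let $\mathcal U$ consist of:

- all votes on the unplanted items of $S$;
- the votes of frequent workers on the planted items;
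- the vote counts of each shared cell on each planted item.

By (E3), the counts are within total variation $CD\sum_{\mathcal O}\pi_i^2=o(1)$ of independent Poisson variables, whose means do not depend on the planted labels. The other components of $\mathcal U$ are independent of the counts and of those labels. So the law of $\mathcal U$ is the same for all values of the planted labels, up to $o(1)$.

The probability that some occasional worker votes on a planted item and on another item of $S$ is at most $CD^2u\sum_{\mathcal O}\pi_i^2=o(1)$. Outside this event, $\mathcal U$ determines the multiset $\mathcal M$ of pairs $(H_i,\text{ row of }i\text{ on }S)$. Indeed, within each shared cell, the planted votes belong to distinct rows that are otherwise empty on $S$.

Given $H_i$, the row of worker $i$ outside $S$ is uniform among the rows with that record, whatever her parameters. It is independent of all other votes. An anonymous estimator is therefore a randomized function of $\mathcal M$.

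Up to total variation $o(1)$, its output is thus independent of the planted labels. These are uniform on $\{l,l'\}^D$, and any output matches at most $k!$ of their values. This proves (6). ∎

### C.2 Proof of Part (b)

The set $\Delta_{1/8}\subset\mathbb R^4$ is three-dimensional. Choose points $a_1,\dots,a_m$ in it at mutual distances at least $cm^{-1/3}$. For $\sigma\in\{\pm1\}^m$, define a crowd by
$$\mu_{il}=a_i+\sigma_i\beta(2l-5)(e_1-e_2),\qquad\beta^2=\frac{2\log n}m.$$
For large $n$, these vectors lie in $\Delta_{1/16}$. By (E1), $2\log n\le mI\le C\log n$.

*Each member is solvable.* Unconditionally, the votes of worker $i$ are independent with law $a_i$. The point nearest to her vote frequencies identifies her, except with probability $Ce^{-cnm^{-2/3}}\le Ce^{-cn^{1/4}}$. An anonymous estimator designed for this crowd can therefore identify all workers and apply maximum likelihood. It fails with probability at most $3ne^{-mI}+o(1)=o(1)$.

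The same rule identifies $i$ from the column sums of a table drawn from $q_i$. Up to a total $\ell_1$ error of $o(1)$, each $A_l^{[m]}(h)$ thus comes from a single worker. So the bracket in (2) is $o(1)$, and $J=mI-o(1)$.

*No estimator solves all members.* Draw the signs independently and uniformly. Reveal the labels outside a set $S$ of $s=\lceil n^{1/4}\rceil$ items. Given the labels and votes outside $S$, the signs are independent, with some means $\tau_i$. The mutual information between $\sigma_i$ and these data is at most $Cn\beta^2$. Pinsker's inequality gives $\mathbb E\tau_i^2\le Cn\beta^2$, and hence
$$\beta^2\sum_i\tau_i^2=O_{\mathbb P}(n\log^2n/m)=o_{\mathbb P}(\log n).$$

Compare the votes on $S$ with the model in which each $\sigma_i$ is replaced by the number $\tau_i$. Given the labels on $S$, the chi-square divergence for worker $i$ equals
$$\mathbb E\prod_{j\in S}\big(1+(\sigma_i-\tau_i)(\sigma_i'-\tau_i)\alpha_{ij}\big)-1,$$
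where $\sigma_i'$ is an independent copy and $0\le\alpha_{ij}\le C\beta^2$. The linear term has mean zero, so the divergence is at most $Cs^2\beta^4$. Since $ms^2\beta^4\to0$, the two models are within total variation $o(1)$.

In the second model the items are independent, and the KL divergence between classes 1 and 2 is at most $C\beta^2\sum_i\tau_i^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, by the Bretagnolle–Huber inequality. So the Bayes error of each item is at least $n^{-o(1)}$. The probability of being correct on $S$ under some renaming is at most
$$4!\,(1-n^{-o(1)})^s+o(1)\to0.$$
This is an average over $\sigma$, so the bound holds for some $\sigma$. ∎

## Appendix D. Proofs of the Corollaries

**Corollary 1.** With $L=\lceil\log^2n\rceil$, we have $M_L=o(n\log n)$ and $M_1\log L=o(n\log^2n)$. Apply Theorem 2 with $\delta=1/\log n$, and Theorem 3(a) with $\Lambda=(1-\epsilon)\log n$ and small $\epsilon$. ∎

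**Corollary 2.** For large $C_1$, Lemma 9(c) gives $J\ge(1-\epsilon/2)mI$. Since $L$ is constant and $M_L\le M_1\le m$, condition (3) holds. Apply Theorem 2. ∎

**Corollary 3.** For each table $h$, weak convergence gives $A_l^{[m]}(h)/r\to\mathbb E[\mathbf 1\{H=h\}\mu_l]$. Both sides have total mass one, so the convergence holds in $\ell_1$. By (E1), $\sum_i(\chi_i-\psi_i)\le Cr\pi=o(r)$. The Lipschitz property in (E1) then gives $J/r\to I_\lambda$. Apply Corollary 1. ∎

## Appendix E. Basic Lemmas

We use three standard facts.

**(E1)** The function $\psi_t$ is nonnegative, convex and positively homogeneous, and hence subadditive. It is $C$-Lipschitz on the convex cone of pairs $(s\mu,s\mu')$ with $s\ge0$ and $\mu,\mu'\in\Delta_\rho$. On this cone,
$$\psi_t(s\mu,s\mu')\le Cs\|\mu-\mu'\|^2,\qquad\psi_{1/2}(s\mu,s\mu')\ge s\|\mu-\mu'\|^2/8.$$
Moreover, $\psi_i\le(1-\rho)\pi_i$ and $0\le\chi_i-\psi_i\le\psi_i^2/\rho$.

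**(E2)** If $X$ is a sum of independent variables in $[0,b]$, then
$$\mathbb P(X>2\mathbb EX+bx)\le e^{-x},\qquad\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/(8b)}.$$
The same holds for Poisson variables, with $b=1$.

**(E3)** Consider independent vectors, of which the $j$-th is a random basis vector with probability $\alpha_j$ and zero otherwise. By Le Cam's inequality, their sum is within total variation $\sum_j\alpha_j^2$ of a vector of independent Poisson variables with the same mean. The total variation between two such Poisson vectors is at most the $\ell_1$ distance between their means.

**Lemma 6 (plug-in error).** *Let $\mu,\mu',\nu,\nu'\in\Delta_\rho$, $t\in[0,1]$ and $\gamma=\|\nu-\mu\|+\|\nu'-\mu'\|$. Then*
$$\Big|\sum_c\mu_c(\nu_c'/\nu_c)^t-\big(1-\psi_t(\mu,\mu')\big)\Big|\le C\gamma(\gamma+\|\mu-\mu'\|).$$

*Proof.* View the sum as a function of $(\nu,\nu')\in\Delta_\rho^2$. Its value at $(\mu,\mu')$ is $1-\psi_t(\mu,\mu')$, and its second derivatives are bounded. Its gradient at $(\mu,\mu)$ is $(-t\mathbf 1,t\mathbf 1)$, which is orthogonal to every direction within $\Delta_\rho^2$. So on the segment from $(\mu,\mu')$ to $(\nu,\nu')$, its derivative in any such unit direction is at most $C(\gamma+\|\mu-\mu'\|)$ in absolute value. ∎

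**Lemma 7 (frequencies).** *Suppose that each coordinate of $X$ is Poisson or a sum of independent Bernoulli variables, and that $\mathbb EX=s\mu$ with $\mu\in\Delta_\rho$. Then $\mathbb E\exp(cs\|\operatorname{freq}(X)-\mu\|^2)\le2$.*

*Proof.* We always have $\|\operatorname{freq}(X)-\mu\|\le\min\{2,\ 2\|X-s\mu\|_1/s\}$. For $x\le2$, Bernstein's inequality shows that this exceeds $x$ with probability at most $2ke^{-csx^2}$. Integrate the tail, with a smaller $c$. ∎

**Lemma 8 (records).** *Let $n\ge L^{k^2+2}$ and $x\ge\max\{1,M_L/n\}$. Each of the following holds for all $l$ with probability at least $1-ke^{-x}$.*

*(a) Fix $y$, $\tilde y$, a set $P$ of items and a set $G\subseteq\mathcal O$. Suppose that*
$$\sum_{a,l}\big|\#\{j\in P:\tilde y_j=a,\ y_j=l\}-nw_l\mathbf 1\{a=l\}\big|\le(k+6)n/L^2.$$
*Then the records on $P$ satisfy $\sum_h\|\sum_{i\in G}\mathbf 1\{H_i=h\}p_{il}-A_l^G(h)\|_1\le Cx$.*

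*(b) If $G$ contains each occasional worker independently with probability $\beta$, then $\sum_h\|A_l^G(h)-\beta A_l^{\mathcal O}(h)\|_1\le Cx$.*

*Proof.* Both parts concern sums $\sum_{i\in\mathcal O}\omega_i(h)p_{il}$ with independent nonnegative weights satisfying $\sum_h\omega_i(h)\le1$. By (E2), $\mathbb E\sum_{|h|>3L}\omega_i(h)\le e^{-L}$.

Use Cauchy–Schwarz on the tables with $|h|\le3L$, and then (4). The expected $\ell_1$ distance of the sum from its mean is at most
$$\Big(k(3L+1)^{k^2}\sum_{\mathcal O}\pi_i^2\Big)^{1/2}+2e^{-L}\sum_{\mathcal O}\pi_i\le Cx.$$
Worker $i$ changes this distance by at most $2\pi_i$, and $\sum_{\mathcal O}\pi_i^2\le x$. By McDiarmid's inequality, the distance is at most $Cx$ with probability at least $1-e^{-x}$. This proves (b).

For (a), (E3) shows that the law of $H_i$ is within total variation $n\pi_i^2+C\pi_in/L^2\le C/L$ of $q_i$. So the mean of the sum is within $(C/L)\sum_{\mathcal O}\pi_i\le Cx$ of $A_l^G$. ∎

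**Lemma 9 (comparison of exponents).** *Let $16\le L\le\sqrt n$, and put $\Phi^L(t)=\sum_{\mathcal F}\chi_i(t)+\Psi_t(A^{\mathcal O})$. Then:*

*(a) $\Phi(t)\le\Phi^L(t)+CM_L/n$;*

*(b) $\sqrt{\max_t\Phi^L(t)}\le\sqrt{J_{ll'}}+C\sqrt{M_L/n}$;*

*(c) $\sqrt{mI}\le\sqrt J+C\sqrt{m/n}$.*

*Proof.* Subadditivity gives $\Psi_t(A^{[m]})\le\Psi_t(A^{\mathcal O})+\sum_{\mathcal F}\psi_i$. By (E1) and (4), $\sum_{\mathcal O}(\chi_i-\psi_i)\le CM_L/n$. This proves (a).

For (b), write $A=A^{[m]}$, $x=M_L/n$ and $\zeta_i=q_i(|h|>L/2)$. Define
$$\Phi^\circ(t)=\sum_i(\chi_i-\psi_i)+\sum_i\zeta_i\psi_i+\sum_{|h|\le L/2}\psi_t(A_l(h),A_{l'}(h)).$$
By (E2), $\sum_{\mathcal F}(1-\zeta_i)\pi_i\le\sum_{\mathcal F}\pi_ie^{-n\pi_i/8}\le Cx$. Subadditivity on the large tables and the Lipschitz bound on the small ones therefore give $\Phi^L\le\Phi^\circ+Cx$.

For a table with $|h|>L/2$, put $\nu=\operatorname{freq}(h(l,\cdot))$ and $\nu'=\operatorname{freq}(h(l',\cdot))$. The weighted AM–GM inequality gives the linear lower bound
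$$\psi_t(a,b)\ge(1-t)\sum_ca_c\big(1-(\nu_c'/\nu_c)^t\big)+t\sum_cb_c\big(1-(\nu_c/\nu_c')^{1-t}\big).$$
Apply it at $(A_l(h),A_{l'}(h))$, and expand the right side as a sum over workers. With $\gamma_i(h)=\|\nu-\mu_{il}\|+\|\nu'-\mu_{il'}\|$, Lemma 6 yields
$$\Phi(t)\ge\Phi^\circ(t)-C\sum_i\pi_i\,\mathbb E_{q_i}\big[\mathbf 1\{|h|>L/2\}\,\gamma_i(\gamma_i+\|v_i\|)\big].$$

The second factorial moment gives $\zeta_i\le C(n\pi_i/L)^2$. By Cauchy–Schwarz and Lemma 7,
$$\sum_i\pi_i\,\mathbb E_{q_i}\big[\mathbf 1\{|h|>L/2\}\gamma_i^2\big]\le\frac Cn\sum_i\sqrt{\zeta_i}\le Cx.$$
Also $\sum_i\zeta_i\pi_i\|v_i\|^2\le8\Phi^\circ(1/2)$. Writing $Y=\max_t\Phi^\circ(t)$, we obtain $J_{ll'}\ge Y-C(x+\sqrt{xY})$. Hence $\sqrt Y\le\sqrt{J_{ll'}}+C\sqrt x$, which proves (b).

For (c), apply the linear lower bound to every table. The same argument then holds with $\zeta_i=1$, $\Phi^\circ=\sum_i\chi_i$ and $x=m/n$. ∎

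## References

1. E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.
2. A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.
3. C. Gao, Y. Lu and D. Zhou. Exact exponent in optimal rates for crowdsourcing. arXiv:1605.07696.
4. C. Gao and D. Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764.
5. C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning*, 2018.
6. O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
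8. T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman and A. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 2004.
9. D. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. arXiv:1110.3564.
10. Z. Lyu and Y. Gu. Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.
11. M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 2022.
12. M. Ndaoud, S. Sigalla and A. Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. arXiv:1911.07987.
13. J. Ok, S. Oh, J. Shin and Y. Yi. Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619.
14. R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.
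15. H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.
16. Q. Zhang and V. Y. F. Tan. Exact recovery in the general hypergraph stochastic block model. arXiv:2105.04770.
17. Y. Zhang, X. Chen, D. Zhou and M. I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. arXiv:1406.3824.
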